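# Nearly tight memory bounds for learning conjunctions of modulo functions with odd prime power modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

A modulo $m$ function tests whether a linear form on $Z_m^n$ is nonzero. For a fixed prime $p$, Bertoni, Cesa-Bianchi and Fiorino learn conjunctions of modulo $p$ functions using a hypothesis class whose members take $\Theta(n^p)$ bits to describe. We determine, up to a polylogarithmic factor, how far this can be reduced when running time is unrestricted. For every fixed odd prime power $m$, a deterministic learner needs $\Omega(n^{m-1})$ equivalence queries and $\Omega(n^{m-1})$ bits of memory between queries, while $O(n^{m-1})$ queries and $O(n^{m-1}\log^6 n)$ bits suffice. For $m=2$ there is no such saving. The main step is a counting theorem: $\{0,1\}$-valued functions spanning $r$ dimensions over $Z_p$, with $p$ a fixed odd prime, have only $2^{O(r\log^6 r)}$ distinct disjunctions. Over $Z_2$ they can have $2^{\Omega(r^2)}$.

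*Keywords:* Learning with queries; Modulo functions; Lower bounds; Rank of Boolean matrices

## 1. Introduction

For $w\in Z_m^n$, the *modulo $m$ function* $M_w:Z_m^n\to\{0,1\}$ equals 1 at $x$ exactly when $w\cdot x\not\equiv0 \pmod m$. Let $\mathcal C_m^n$ be the class of conjunctions of such functions, including the empty conjunction.

Chen and Homer [6] learned disjunctions of modulo $p$ functions for prime $p$, and Bertoni, Cesa-Bianchi and Fiorino [2] learned conjunctions by linearizing them in dimension $n^{p-1}$. Linearization specifies a target by $O(n^{p-1})$ points with $n$ coordinates each. Hence $|\mathcal C_p^n|\le2^{O(n^p)}$, and we know of no better earlier bound. In this paper we show that the true count is $2^{n^{p-1+o(1)}}$ for every fixed odd prime, although $2^{\Theta(n^p)}$ is correct for $p=2$. This determines the memory needed for learning up to a polylogarithmic factor.

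The count follows from a general bound on the number of disjunctions of $\{0,1\}$-valued functions spanning $r$ dimensions. Over a fixed finite field, counting subspaces gives $2^{O(r^2)}$, which is tight over $Z_2$ (see [5]). Over the rationals, a disjunction is the support of a sum of at most $r$ of the functions, and this gives $2^{O(r\log r)}$ (see [14], and [8] for a similar argument). That proof needs positivity and fails modulo $p$. We show that its conclusion nevertheless holds, up to logarithmic factors in the exponent, in every fixed odd characteristic.

We use the equivalence query model of [1,13], with deterministic learners. In trial $t$ the learner proposes a hypothesis $h_t$. Unless $h_t$ equals the target, it receives a point $x_t$ where they differ. As in [2], the number of queries is the largest possible number of such counterexamples.

A learner *uses $b$ bits* if between trials it is in one of at most $2^b$ states. The state determines the hypothesis, and the state and the counterexample determine the next state. Time and work space within a trial are not counted. In particular, we do not claim that our learner runs in polynomial time.

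## 2. Main result

The result to be improved is the following.

**Theorem 1** (see [2]). *For a fixed prime $p$, the class $\mathcal C_p^n$ can be learned in polynomial time with at most $n^{p-1}+1$ equivalence queries. The hypotheses are systems of linear equations in the monomials of degree $p-1$.*

This hypothesis class contains $2^{\Theta(n^p)}$ functions. Indeed, each is determined by $n^{p-1}+1$ or fewer of its solutions. Conversely, split the variables into halves $x,y$, and choose a subspace $L_A$ of the $y$-space for each set $A$ of $p-2$ indices of $x$. The equations $\ell(y)\prod_{i\in A}x_i=0$, with $\ell$ ranging over the linear forms vanishing on $L_A$, define a different function for each of the $2^{\Omega(n^p)}$ choices.

Linearization extends to prime powers by a device of Frankl and Wilson [9]. Put $N=\binom{n+m-1}{m-1}$.

**Fact 2.** *If $m$ is a power of a prime $p$, the functions $1-M_w$ span at most $N$ dimensions over $Z_p$.*

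**Proof.** Represent residues by $0,\dots,m-1$. By Lucas' theorem, $1-M_w(x)\equiv\binom{w\cdot x+m-1}{m-1}\pmod p$. The right side is an integer-valued polynomial in $x$ of degree at most $m-1$. It is therefore an integer combination of the $N$ products $\prod_i\binom{x_i}{k_i}$ with $\sum_i k_i\le m-1$. □

**Theorem 3.** *Fix an odd prime power $m$, and let $n\ge m$.*

*(a) Every learner for $\mathcal C_m^n$, whatever its hypothesis class, needs at least $\binom n{m-1}$ queries and at least $\binom n{m-1}$ bits.*

*(b) We have $\log|\mathcal C_m^n|=O(n^{m-1}\log^6n)$. Some learner with hypotheses in $\mathcal C_m^n$ uses at most $N=(1+o(1))\binom n{m-1}$ queries and $O(n^{m-1}\log^6 n)$ bits.*

*(c) In contrast, every learner for $\mathcal C_2^n$ needs at least $\lfloor (n-1)^2/4\rfloor$ bits.*

The query bounds and parts (a) and (c) rest on standard arguments (compare [3,9]). What is new is that the memory bound in (a) is nearly attained. This comes from the next theorem, proved in Sections 3 and 4.

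Throughout, $C$ and $c$ are positive constants that depend only on $p$ and may change from line to line. Logarithms are natural.

**Theorem 4.** *Let $p$ be an odd prime and $r\ge2$. Let $\mathcal G$ be a family of $\{0,1\}$-valued functions on a finite set $\mathcal X$, spanning at most $r$ dimensions over $Z_p$. Then the members of $\mathcal G$ have at most $\exp(Cr\log^6r)$ distinct disjunctions.*

The indicators of $r$ points have $2^r$ disjunctions, so the exponent is optimal up to a factor $O(\log^6 r)$.

**Proof of Theorem 3.** Every target must occur as a hypothesis, so a learner needs at least $\log_2|\mathcal C_m^n|$ bits.

(a) For $(m-1)$-subsets $A,B$ of $\{1,\dots,n\}$, let $x_A$ be the indicator vector of $A$, and $w_B$ that of the complement of $B$. Then $w_B\cdot x_A=|A\setminus B|$ vanishes modulo $m$ exactly when $A=B$. Thus conjunctions realize all labellings of the points $x_A$, which gives the memory bound. An adversary can return these points one at a time, each labelled against the current hypothesis. This gives the query bound.

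(b) Let $\mathcal G=\{1-M_w: w\in Z_m^n\}$. The members of $\mathcal C_m^n$ are the negations of the disjunctions over $\mathcal G$, so Fact 2 and Theorem 4 give the count.

We use the closure algorithm (see [11]), with the hypothesis as its state. Start from $h_1=M_0=0$. Let $\mathcal G_t$ consist of the $g\in\mathcal G$ that vanish wherever $h_t=1$, so that $h_t=\prod_{g\in\mathcal G_t}(1-g)$. On a counterexample with $h_t(x_t)=0$, set
$$h_{t+1}=\prod_{g\in\mathcal G_t,\ g(x_t)=0}(1-g).\tag{1}$$
No conjunct of the target $T$ is ever dropped. Hence $h_t\le T$, and all counterexamples are of this kind. All members of $\mathcal G_{t+1}\subseteq\mathcal G_t$ vanish at $x_t$, while some member of $\mathcal G_t$ does not. The dimension of the span therefore drops at each update, and there are at most $N$ updates.

(c) Let $U$ be a subspace of $\{x\in Z_2^n:x_1=0\}$. The set $e_1+U$ is defined by the conjunction of the $M_w$ with $w\perp U$ and $w_1=1$. There are at least $2^{\lfloor(n-1)^2/4\rfloor}$ such subspaces. □

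## 3. Counting disjunctions

We prove Theorem 4 by revealing a little information about a random disjunction, in $O(\log r)$ rounds, until it can be guessed.

We write $H$ for entropy, $I$ for mutual information, and $\omega=e^{2\pi i/p}$. All linear spaces are finite and over $Z_p$. We use Gibbs' inequality in the form $H(X)\le E[-\log\beta(X)]+\log\sum_u\beta(u)$, valid for nonnegative weights $\beta$.

For $\sigma>0$, call a random vector $X$ in a space $V$ *$\sigma$-spread* if
$$\Pr[X\in v+W]\le e^{-\sigma\operatorname{codim}W}$$
for all $v\in V$ and all subspaces $W$. This property passes to quotients and survives the addition of an independent vector. If $V\ne0$, it forces $\sigma\le\log p$. We put
$$S_t(X)=\sum_{i=1}^t(X_i-X_i'),$$
where the $X_i,X'_i$ are independent copies of $X$.

**Lemma 5.** *Let $R$ be a set of at least two vectors in a space of dimension at most $d$. There is an affine subspace $y_0+L$ of dimension $\ell\ge1$ such that, for $y$ uniform in $R\cap(y_0+L)$, the vector $y-y_0$ is $\sigma$-spread in $L$, where*
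$$\log|R|\le2\sigma\ell\log(d+2).$$

**Proof.** Put $\lambda=\log|R|/\log(d+2)$. Choose an affine subspace $U$ maximizing $|R\cap U|/(1+\dim U)^\lambda$. The whole space scores more than 1, so $\ell=\dim U\ge1$. By maximality, an affine subspace of codimension $k$ in $U$ contains at most a fraction $(1-k/(1+\ell))^\lambda$ of $R\cap U$. Take $\sigma=\lambda/(1+\ell)$. □

The next lemma is proved in Section 4.

**Lemma 6.** *Let $X$ be $\sigma$-spread in a space $V$ of dimension $d\ge1$, and let $0<\varepsilon<1$. For some positive integer $t\le C\sigma^{-1}\log((d+2)/\varepsilon)$,*
$$\sum_{u\in V^*}|E\,\omega^{u(X)}|^{2t}\le1+\varepsilon .$$

For the rest of this section, $\mathcal G$ is as in Theorem 4 and $V$ is its span. Add the zero function to $\mathcal G$, and add to $\mathcal X$ a point where all the functions vanish. Neither step changes the number of disjunctions. A point $x$ defines the functional $f\mapsto f(x)$ on $V$, and $x|_W$ denotes its restriction to a subspace $W$.

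The oddness of $p$ is essential in each of the next two lemmas.

**Lemma 7.** *Let $\delta,\kappa\in[r^{-7},1]$. Let $f\in\mathcal G$ and $x\in\mathcal X$ be random and independent, with $\Pr[f(x)=1]\le\delta$. Then some subspace $W\subseteq V$ satisfies*
$$H(x|_W)\le\kappa r,\qquad H(f\bmod W)\le C(\delta/\kappa)\log^3r .$$

**Proof.** Choose $W$ maximizing $\kappa\dim W-H(x|_W)$. Comparison with the zero subspace gives the first bound. Moreover, for every $W'\supseteq W$,
$$H\big(x|_{W'}\ \big|\ x|_W\big)\ge\kappa\dim(W'/W).\tag{2}$$

Call $\Pr_x[g(x)=1]$ the *density* of $g\in\mathcal G$. We claim that the members of density at most $\theta$ meet at most $e^{K\theta}$ cosets of $W$, where $K=C\kappa^{-1}\log^2r$.

Let $R$ contain one such member from each coset met. We may assume $|R|\ge2$. Apply Lemma 5 in $V/W$. It gives $W'\supset W$ with $\ell=\dim(W'/W)\ge1$, a vector $g_0$, and a random $g\in R\cap(g_0+W')$ such that $g-g_0$ is $\sigma$-spread in $W'/W$. Take $t\le C\sigma^{-1}\log r$ from Lemma 6 with $\varepsilon=\kappa/2$. Put $S=S_t(g)\in W'$, and for functionals $u$ on $W'$ let
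$$\beta(u)=|E\,\omega^{u(g-g_0)}|^{2t}=E\,\omega^{u(S)}.$$
Let $W^\perp$ be the set of those $u$ that vanish on $W$. For every $u_0$,
$$\sum_{u\in u_0+W^\perp}\beta(u)=p^\ell E\big[\omega^{u_0(S)}\mathbf 1_{S\in W}\big]\le p^\ell\Pr[S\in W]=\sum_{u\in W^\perp}\beta(u)\le1+\frac\kappa2 .$$

Let $q=q(x)=\Pr_g[g(x)=1]$, so that $E_xq\le\theta$. Since $p\ge3$,
$$|1-q+q\omega|^2=1-4q(1-q)\sin^2(\pi/p)\ge1-3q(1-q)\ge e^{-6q}.$$
Thus $\beta(x|_{W'})\ge e^{-6tq}$. Gibbs' inequality, applied conditionally on $x|_W$, and (2) now give $\kappa\ell\le6t\theta+\kappa/2$. Hence $\sigma\ell\le C\theta\kappa^{-1}\log r$, and the claim follows from the bound in Lemma 5.

Number the cosets that meet $\mathcal G$ in increasing order of the least density of a member. Let $k(f)$ be the number of the coset of $f$. By the claim, $E\log k(f)\le K\delta$. Gibbs' inequality with weights $k^{-j}$, where $j=2+7\log_2r$, gives
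$$H(f\bmod W)\le jK\delta+2^{2-j}\le C(\delta/\kappa)\log^3r.\qquad\square$$

The following lemma iterates an observation about $2\times2$ submatrices, of a kind used over the reals in [12].

**Lemma 8.** *Let $0=W_0\subseteq W_1\subseteq\dots\subseteq W_J=V$ be subspaces, with $J\ge1$. For all $f\in\mathcal G$ and $x\in\mathcal X$ there is $j\in\{1,\dots,J\}$ such that $f'(x')=f(x)$ whenever $f'\in\mathcal G$ and $x'\in\mathcal X$ satisfy*
$$f'\equiv f\bmod W_{j-1},\qquad x'|_{W_j}=x|_{W_j}.$$

**Proof.** If $f'-f\in W_i$ and $x'|_{W_i}=x|_{W_i}$, then in $Z_p$
$$f'(x')=f'(x)+f(x')-f(x).\tag{3}$$
Let $j\ge1$ be least such that $f(x')=f(x)$ for all $x'$ with $x'|_{W_j}=x|_{W_j}$. It exists because $W_J=V$. By (3) with $i=j-1$, it suffices to show that $f'(x)=f(x)$ for every $f'\in\mathcal G\cap(f+W_{j-1})$.

This is trivial if $j=1$. Otherwise some $x''$ agrees with $x$ on $W_{j-1}$ and has $f(x'')\ne f(x)$. If also $f'(x)\ne f(x)$, then (3) gives $f'(x'')\in\{2,-1\}$. As $p$ is odd, neither value is 0 or 1, a contradiction. □

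For each disjunction $T$, consider the sets $\{f\in\mathcal G:f\le T\}$ and $\{x:T(x)=0\}$. In each, fix a nonempty subset of at most $r$ elements with the same span, in $V$ and $V^*$ respectively. Let $\nu_T$ and $\mu_T$ be the uniform distributions on these subsets.

For a random disjunction $T$ with independent copy $T'$, define
$$\delta(T)=\Pr[f(x)=1],\qquad f\sim\nu_T,\quad x\sim\mu_{T'}.$$
If $T\not\le T'$, then by bilinearity $f(x)=1$ for some pair in the supports of $\nu_T$ and $\mu_{T'}$. By symmetry,
$$\Pr[T\ne T']\le2r^2\delta(T).\tag{4}$$

We reduce $\delta(T)$ by conditioning on samples, as in correlation rounding (see [15]). Lemmas 7 and 8 allow us to reveal only part of each sample.

**Lemma 9.** *For every random disjunction $T$ there is a jointly distributed variable $Y$ with*
$$I(T;Y)\le Cr\log^5r,\qquad E_y\,\delta(T\mid Y=y)\le\tfrac12\big(\delta(T)+r^{-5}\big).$$

**Proof.** Put $\delta=\max(\delta(T),r^{-5})$. Given $T$, draw $f\sim\nu_T$ and $x\sim\mu_T$ independently. Then $f(x)=0$ always. Lemma 7 applies to independent variables with the same marginal laws as $f$ and $x$.

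Let $J=O(\log r)$ be least with $2^{2-J}\le\delta/r$, and put $\kappa_j=2^{j+1-J}$. Thus $r^{-7}\le\kappa_1\le\delta/r$ and $\kappa_{J-1}=1$. For $1\le j<J$, let $W_j$ be the sum of the subspaces that Lemma 7 gives for $\kappa_1,\dots,\kappa_j$. Then
$$H(x|_{W_j})\le2\kappa_jr,\qquad H(f\bmod W_j)\le C(\delta/\kappa_j)\log^3r.$$
Set $W_0=0$ and $W_J=V$, and write $f_j=f\bmod W_{j-1}$ and $x_j=x|_{W_j}$. Using $H(f_1),H(x_J)\le r\log p$ at the two ends, we obtain
$$H(f_j)\,H(x_j)\le C\delta r\log^3r,\qquad j=1,\dots,J.\tag{5}$$

Let $t_j=\lfloor2JH(f_j)/\delta\rfloor$. Choose $n_j$ uniformly in $\{0,\dots,t_j\}$, independently of everything else. Let $Y$ list, for every $j$, the number $n_j$ and the restrictions to $W_j$ of $n_j$ fresh samples from $\mu_T$. By (5),
$$I(T;Y)\le\sum_jt_jH(x_j)\le CJ^2r\log^3r .$$

Fix $j$ and condition on the part of $Y$ that belongs to the other indices. The variable $x_j$ plays the role of sample number $n_j+1$. By the chain rule, the informations about $f_j$ carried by $t_j+1$ successive samples add up to at most $H(f_j)$. Averaging over $n_j$ gives
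$$I(f_j;x_j\mid Y)\le\frac{H(f_j)}{t_j+1}\le\frac{\delta}{2J}.\tag{6}$$

Consider a pair consisting of a coset of $W_{j-1}$ and a functional on $W_j$. Call it *bad* if $f'(x')=1$ for all $f'\in\mathcal G$ in the coset and all $x'\in\mathcal X$ that restrict to the functional. The pair $(f_j,x_j)$ is never bad, since $f(x)=0$.

Let $\pi_j(y)$ be the probability of a bad pair under the product of the laws of $f_j$ and $x_j$ given $Y=y$. By the data processing inequality for relative entropy,
$$I(f_j;x_j\mid Y=y)\ge-\log(1-\pi_j(y))\ge\pi_j(y).$$
By Lemma 8, $\delta(T\mid Y=y)\le\sum_j\pi_j(y)$. By (6), the mean of this sum is at most $\delta/2$. □

**Proof of Theorem 4.** Suppose there are $M$ disjunctions, and let $T$ be uniform among them. Apply Lemma 9 for $k=\lceil\log_2(8r^2)\rceil$ rounds, each time to the law of $T$ given the earlier outcomes. The list $Y$ of all outcomes satisfies
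$$I(T;Y)\le Cr\log^6r,\qquad E_y\,\delta(T\mid Y=y)\le2^{-k}+r^{-5}\le\frac1{4r^2}.$$
By (4), a fresh draw from the law of $T$ given $Y$ equals $T$ with probability at least $1/2$. Fano's inequality then gives $\frac12\log M\le I(T;Y)+\log2$. □

## 4. Sums of spread vectors

It remains to prove Lemma 6. Doron and Goodman [7] deduced from the polynomial Freiman–Ruzsa theorem that sums of spread vectors mix, with a polynomial loss in the number of summands. Lemma 7 needs that number to be linear in $1/\sigma$, so we give a full argument. Its one deep ingredient is the entropy form of the same theorem, due to Gowers, Green, Manners and Tao.

For independent random vectors, put $d(X,X')=H(X-X')-\frac12H(X)-\frac12H(X')$.

**Theorem 10** (see [10, Theorem 1.3]). *For independent random vectors $X,X'$ in a space over $Z_p$, there is a subspace $W$ with $d(X,U_W)\le C\,d(X,X')$. Here $U_W$ is uniform on $W$ and independent of $X$.*

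We have $d(X,U_W)=H(X\bmod W)+\frac12(\log|W|-H(X))$ and $H(X)\le H(X\bmod W)+\log|W|$. So this subspace satisfies
$$H(X\bmod W)\le C\,d(X,X'),\qquad\log|W|\le H(X)+C\,d(X,X').\tag{7}$$
As in [10], we combine this with the entropic Balog–Szemerédi–Gowers lemma of [16], whose short proof we include.

**Lemma 11.** *Let $A,B$ be possibly dependent random vectors, let $Z=A+B$, and put $\iota=I(A;B)+I(A;Z)+I(B;Z)$. There are subspaces $W_z$ such that*
$$H(A\bmod W_Z\mid Z)\le C_0\iota,\qquad E\log|W_Z|\le H(A)+C_0\iota,$$
*where $C_0$ depends only on $p$.*

**Proof.** Let $(A',B')$ be a copy of $(A,B)$, conditionally independent given $Z$. Put $D=A-B'=A'-B$. By submodularity,
$$H(D)+H(D,A,B)\le H(D,A)+H(D,B)\le2H(A)+2H(B).$$
Here $H(D,A,B)=2H(A,B)-H(Z)$. Also $H(A\mid Z)=H(B\mid Z)=H(A,B)-H(Z)$. Therefore
$$H(D\mid Z)-H(A\mid Z)\le2H(A)+2H(B)+2H(Z)-3H(A,B)=\iota .$$
The left side is the mean over $z$ of $d(A,B')$ conditioned on $Z=z$. Apply (7) for each $z$. □

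For a random linear map $F:Z_p^t\to V$, let $a(F)$ be the average of $H(F\phi)$ over $\phi\in Z_p^t$. Let $\Psi(F)$ be the minimum of
$$\log|W|-\log\Pr[F\equiv F_0\bmod W]$$
over subspaces $W\subseteq V$ and fixed linear maps $F_0$.

**Lemma 12.** *We have $\Psi(F)\le C\,a(F)$.*

**Proof.** Fix $t$, and let $K$ be the least constant such that $\Psi(F)\le Ka(F)$ for all $V$ and $F$. It is finite: from $Fe_i=F(\phi+e_i)-F\phi$ we get $\Psi(F)\le H(F)\le2t\,a(F)$.

Let $Z$ be any function of $F$, and let $W_z$ be any subspaces. Conditioning on $Z=z$, passing to $V/W_z$ and averaging over $z$ gives
$$\Psi(F)\le H(Z)+E\log|W_Z|+K\,E_\phi H(F\phi\bmod W_Z\mid Z).\tag{8}$$

Let $a_j$ be the average of $H(F\phi_j\mid F\phi_1,\dots,F\phi_{j-1})$ over all $\phi_1,\dots,\phi_j$. Then $a=a(F)=a_1\ge a_2\ge a_3$. Put $\varepsilon=1/(6C_0+2)$.

Suppose first that $a_3\le(1-\varepsilon)a$. Take $Z=(F\phi_1,F\phi_2)$ and $W_z=0$ in (8), and average over $\phi_1,\phi_2$. This gives $\Psi(F)\le2a+K(1-\varepsilon)a$.

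Otherwise, for each pair $\psi,\chi\in Z_p^t$, apply Lemma 11 to $A=F\chi$, $B=F(\psi-\chi)$ and $Z=F\psi$. For a uniformly random pair, the vectors $\psi,\chi,\psi-\chi$ are pairwise independent and uniform. So $\iota$ has mean $3(a_1-a_2)\le3\varepsilon a$. For each $\phi$, the identity $F\phi+F(\chi-\phi)=F\chi$ yields
$$H(F\phi\bmod W_Z\mid Z)\le I\big(F\phi;F(\chi-\phi)\mid Z\big)+H(F\chi\bmod W_Z\mid Z).$$
Averaged over $\psi,\chi,\phi$, the right side is at most $a_2-a_3+3C_0\varepsilon a\le a/2$. The mean of $\log|W_Z|$ is at most $2a$. So (8) gives $\Psi(F)\le3a+Ka/2$.

The two cases show that $K\le\max(2+(1-\varepsilon)K,\ 3+K/2)$. Hence $K\le\max(2/\varepsilon,6)$, independently of $t$. □

**Lemma 13.** *Let $X$ be $\sigma$-spread in a space of dimension $d\ge1$. For some positive integer $s\le C/\sigma$, no value of $S_s(X)$ has probability greater than $p^{-3d/4}$.*

**Proof.** The Fourier coefficients of $S_s(X)$ are nonnegative, so its most likely value is 0. Write $\Pr[S_s(X)=0]=e^{-\gamma(s)}$.

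First take $s_0=\lceil1/\sigma\rceil$ and $\gamma=\gamma(s_0)$. Let $\xi_1,\dots,\xi_{2s_0}$ be the signed summands of $S_{s_0}(X)$, conditioned on having sum zero. Their joint law has relative entropy $\gamma$ with respect to a product law. So the mutual information between any subfamily and its complement is at most $\gamma$. The sum of a subfamily is determined by each of the two, and hence has entropy at most $\gamma$.

Put $F\phi=\sum_i\phi_i\xi_i$. Grouping equal coefficients gives $a(F)\le(p-1)\gamma$. On the other hand, spreadness gives
$$\Pr[F\equiv F_0\bmod W]\le e^{\gamma-2s_0\sigma\operatorname{codim}W},$$
so $\Psi(F)\ge d-\gamma$. By Lemma 12, $\gamma\ge\rho d$ for some $\rho>0$ depending only on $p$. The same argument applies in every quotient. Thus $S_s(X)$ is $\rho$-spread for $s=s_0$, and therefore for all $s\ge s_0$.

Now fix $s\ge s_0$, let $P$ be the law of $S_s(X)$, and put $\Delta=\gamma(3s)-\gamma(s)$. Let $A,B,-Z$ be three independent samples from $P$, conditioned on having sum zero. Any two of them have joint law
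$$P(v)P(v')P(-v-v')\,e^{\gamma(3s)}\le e^\Delta P(v)P(v').$$
Its relative entropy with respect to $P\times P$ is therefore at most $\Delta$, and $\iota\le3\Delta$ in Lemma 11. That relative entropy is nonnegative and, by symmetry, equals $E\log P(A)+\gamma(3s)$. Hence $H(A)\le E[-\log P(A)]\le\gamma(3s)$.

Take the subspaces $W_z$ of Lemma 11. On average over $z$, the law of $A$ given $Z=z$ has relative entropy at most $\Delta$ with respect to $P$. Consequently
$$\rho\,E\operatorname{codim}W_Z\le E[-\log P(A+W_Z)]\le H(A\bmod W_Z\mid Z)+\Delta\le C\Delta .$$
Together with $E\log|W_Z|\le\gamma(3s)+C\Delta$, this gives
$$d\log p-\gamma(3s)\le C\big(\gamma(3s)-\gamma(s)\big).$$
So tripling $s$ multiplies the gap $d\log p-\gamma(s)$ by at most $C/(C+1)$. After a bounded number of triplings the gap is at most $\frac14d\log p$. □

The last step amplifies bias by taking sums, following Bourgain [4]; see also [7].

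**Proof of Lemma 6.** For $\tau\ge0$, let $R=\{u\in V^*:|E\,\omega^{u(X)}|\ge e^{-\tau}\}$. We first show that
$$|R|\le(d+2)^{C\tau/\sigma}.\tag{9}$$
Assume $|R|\ge2$. Lemma 5 gives a random $y\in R$ such that $y-y_0$ is $\sigma'$-spread in a subspace $L\subseteq V^*$ of dimension $\ell\ge1$. Apply Lemma 13 to $X\bmod L^\perp$ and to $y-y_0$, obtaining $s\le C/\sigma$ and $s'\le C/\sigma'$. Let $S=S_s(X)$ and $S'=S_{s'}(y)\in L$ be independent.

Since $E\,\omega^{y(S)}\ge e^{-2\tau s}$, Jensen's inequality gives
$$E\,\omega^{S'(S)}=E_S\big|E_y\,\omega^{y(S)}\big|^{2s'}\ge e^{-4\tau ss'}.$$
The laws of $S'$ and of $S\bmod L^\perp$ have Euclidean norm at most $p^{-3\ell/8}$. The character table of $L$ has operator norm $p^{\ell/2}$. So the left side is at most $p^{-\ell/4}$. Hence $\sigma'\ell\le C\tau/\sigma$, and the bound in Lemma 5 gives (9).

By (9), for some $t_0\le C\sigma^{-1}\log(d+2)$, the $k$th largest of the numbers $|E\,\omega^{u(X)}|^{t_0}$ is at most $k^{-2}$. The largest occurs at $u=0$, so their sum over $u\ne0$ is less than 1.

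For $u\ne0$, applying (9) to $u(X)\in Z_p$ shows that $|E\,\omega^{u(X)}|\le e^{-c\sigma}$. Thus, when $2t\ge t_0$, the terms with $u\ne0$ in Lemma 6 add up to at most $e^{-c\sigma(2t-t_0)}$. This is at most $\varepsilon$ for some $t$ in the stated range. □

## 5. Learning with noise

The saving in memory persists under the adversarial noise considered in [2]. With noise rate $\eta$, a sequence of $q$ counterexamples is allowed only if, for some target, at most $\eta q$ of them are false.

**Corollary 14.** *Fix an odd prime power $m$, and let $n\ge m$ and $\eta<1/(N+1)$. With unrestricted running time, $\mathcal C_m^n$ can be learned at noise rate $\eta$ with at most $N/(1-\eta(N+1))$ queries and $O(n^{m-1}\log^6n)$ bits.*

**Proof.** Use the update (1) when $h_t(x_t)=0$, and restart from $h_1$ when $h_t(x_t)=1$. The set of states is unchanged, and a run between restarts has at most $N$ updates. If all its updates are truthful for a target $T$, then $h_t\le T$, so the counterexample causing the restart is false. Every completed run thus contains a false counterexample. Therefore $(q-N)/(N+1)\le\eta q$. □

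We do not know whether the logarithmic factors in Theorems 3 and 4 can be removed, or whether a polynomial time learner can achieve the memory bound of Theorem 3(b).
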